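# Lossless Rewiring – The Exact Loss–Width–Probe Frontier for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse training methods such as AC/DC and ARC occasionally probe all weights and otherwise train a small active set. How many probes, and how wide an active set, are needed to match the best sparse mask? We answer this exactly for a $k$-sparse readout of $N$ Gaussian features, trained on $n$ samples whose labels are independent of the features. We take the density $k/N$ to zero with $2k\log(N/k)/n\to\tau$, and allow $R$ probes and $k(N/k)^\gamma$ extra active weights. For first-order methods with unit-norm output and continuous losses of at most quadratic growth, the optimal training loss is the value of a scalar control problem. For smooth Lipschitz losses with a finite-temperature optimum and $\gamma<1$, rewiring matches the best of all masks if and only if $(1-\gamma)^R\chi\le1$, where $\chi$ is an explicit ratio of gradient moments. For the square loss we compute the whole frontier, both for first-order methods and for methods that search their active sets exhaustively. The two thresholds differ.

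## 1 Introduction

A wide model offers many masks of a given size, and a well-chosen mask fits far better than a random one. Choosing it requires information about the masked weights. AC/DC [2] obtains this information in dense phases. RigL [3] obtains it from occasional dense gradients. Nittala, Gadhikar, Jacobs and Burkholz [1] recently proposed an intermediate scheme, ARC. It uses a dense gradient probe to select $q$ extra weights, trains the enlarged set, and prunes back to $k$ weights. In their experiments, a few such cycles match AC/DC.

Their theory assumes that the enlarged set captures the relevant part of the dense gradient. It therefore does not determine how large $q$ must be or how often to probe. It also leaves open whether matching dense training is an approximation or can hold exactly. This motivates our question: *what is the smallest loss reachable with $k$ weights, rewiring width $q$ and $R$ probes?*

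We answer it for wide Gaussian features with independent labels, in the limit of vanishing density. No sparse solution is planted, so the only benefit of width is the choice of masks. In this model our contributions are:

- **An exact frontier.** For first-order methods with unit-norm output, the optimal loss is the value of a scalar control problem (Theorem 2.4). The lower bound permits dense forward passes in every probe. The matching method uses none.
- **A sharp criterion for lossless rewiring.** For smooth Lipschitz losses with a finite-temperature optimum, including the logistic loss, we find the exact number of probes needed to match the best mask (Theorem 2.5). This number does not grow with the required accuracy.
- **Explicit tradeoffs.** For the square loss we solve the control problem (Theorem 5.1). We also find the frontier when computation inside the active sets is unlimited (Theorem 5.2).

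### 1.1 Related work

**Guarantees for sparse training.** The analyses of AC/DC and ARC build on iterative hard thresholding [1, 2, 5]. Refinements of that theory, and its limits, concern how far the sparsity must be relaxed in terms of a restricted condition number [6–8]. We compare with the best mask of the *same* size, in an average-case model. Counting rounds of access to all coordinates is in the spirit of adaptive complexity [18].

**Sparse regression codes.** The closest earlier results come from lossy compression. Sparse combinations of Gaussian columns attain the distortion–rate function, $e^{-\tau}$ in our notation, under optimal encoding in a range of rates [19] and under greedy encoding [9]. Reeves and Venkataramanan [10] analyze greedy encoders that select several columns per stage. For the square loss and $\gamma=0$, our method is an encoder of that type. In those greedy schemes every stage inspects new columns. What we add is the dependence on the width of the active set, lower bounds for all methods with a given number of probes, and the resulting thresholds.

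**Projections of Gaussian data.** Bickel, Kur and Nadler [12] study which empirical distributions arise as projections of a Gaussian point cloud. Montanari and Zhou [11] use stochastic control to describe the dense projections found by message passing. Our control problem has a different constraint, which records what was predictable at the last probe.

**Tools.** As in [13], first-order methods make a number of passes that is arbitrary but independent of the dimension. We use Gaussian conditioning [14], the Föllmer drift [15, 16], planting [20], and Frieze's use of concentration to amplify a subexponentially small probability [17].

## 2 Theory: The rewiring frontier

**Notation and model.** Let $X\in\mathbb R^{n\times N}$ have columns $X_i$, and let
$$L(\theta)=\frac1n\sum_{\nu=1}^n\ell\big(y_\nu,(X\theta)_\nu\big).$$
We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2$ norm of a random variable. $P_U$ is the projection onto a subspace or coordinate set $U$, and $P_U^\perp=\mathrm{Id}-P_U$.

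**Assumption 2.1 (Gaussian features).** The entries of $X$ are i.i.d. standard Gaussian. The labels are i.i.d. copies of a variable $Y$ with $\mathbb EY^2<\infty$, independent of $X$. The loss is continuous on $\operatorname{supp}(Y)\times\mathbb R$, with $0\le\ell(y,z)\le C(1+y^2+z^2)$. Let $k\le q\le N$ and $\Lambda=\log(N/k)$. As $n\to\infty$,
$$k\to\infty,\qquad\Lambda\to\infty,\qquad\frac{2k\Lambda}{n}\to\tau\in(0,\infty),\qquad\frac{\log(q/k)}{\Lambda}\to\gamma\in[0,1].$$

This assumption is in force throughout. It implies $k=o(n)$. The number $\tau/2$ is the entropy of the mask per sample. For $\gamma<1$, a set of $k+q$ weights has vanishing density.

**Definition 2.2 (First-order rewiring method).** A method knows $y$ and may be randomized. It accesses $X$ by forward passes $v\mapsto Xv$, by backward passes $w\mapsto X^\top w$, and by reading columns. It runs phases $0,\dots,R$, separated by $R$ probes.

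1. A *phase* starts by fixing an active set $A$ with $|A|\le k+q$. The method then adaptively makes passes and reads that involve only the columns in $A$.
2. A *probe* is one batch of unrestricted forward passes followed by one batch of unrestricted backward passes. The vectors in a batch are chosen together.
3. At the end, the method names any $k$ columns, reads them, and outputs a vector $\theta$ supported on them.

In total it makes at most $T$ passes and reads at most $Tk$ columns, for some $T$ independent of $n$. All other computation is free.

Since a mask can be read in full, sparse phases may be arbitrarily long. Each dense gradient step counts as one probe.

We say that a class of methods has *optimal loss* $c$ if two conditions hold. Every method in the class satisfies $L(\theta)\ge c-o_P(1)$. For every $\varepsilon>0$, some method satisfies $L(\theta)\le c+\varepsilon$ with probability tending to one (whp).

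**A scalar description of training.** The next definition describes how the prediction on a single sample can evolve.

**Definition 2.3 (Plan).** A plan has $\sigma$-fields $\mathcal G_0\subseteq\dots\subseteq\mathcal G_J$, with $Y$ measurable in $\mathcal G_0$, and probe times $0\le d_1\le\dots\le d_R\le J$. Each step $j=1,\dots,J$ has

- numbers $\sigma_j,\Delta_j\ge0$;
- a $\mathcal G_{j-1}$-measurable variable $u_j$;
- a $\mathcal G_j$-measurable standard Gaussian $G_j$, independent of $\mathcal G_{j-1}$.

Let $\bar u_j=\mathbb E[u_j\mid\mathcal G_d]$, where $d$ is the largest probe time below $j$. If there is none, let $\bar u_j=0$. We require
$$\sum_j\Delta_j\le\tau,\qquad\mathbb Eu_j^2\le1,\qquad\mathbb E(u_j-\bar u_j)^2\le\gamma.\tag{1}$$
The output of the plan is $Z=\sum_j\sigma_j(\sqrt{\Delta_j}\,u_j+G_j)$. The plan is *normalized* if $\sum_j\sigma_j^2=1$.

**Theorem 2.4 (Exact frontier).** *Under Assumption 2.1, first-order rewiring methods with $R$ probes and unit-norm output have optimal loss*
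$$F(\tau,\gamma,R)=\inf_{\text{normalized plans}}\mathbb E\,\ell(Y,Z).$$

The two directions are Propositions 3.1 and 4.1 below.

**When rewiring loses nothing.** For $\beta>0$, define the Gibbs law
$$P_\beta(dz\mid y)\propto e^{-\beta\ell(y,z)}e^{-z^2/2}\,dz.$$
We say that the optimum has *finite temperature* if some $\beta>0$ satisfies
$$2\,\mathbb E\,\mathrm{KL}\big(P_\beta(\cdot\mid Y)\,\big\|\,\mathcal N(0,1)\big)=\tau.\tag{2}$$
For the logistic loss with $Y=\pm1$ this holds for every $\tau$. Indeed, the left side is continuous in $\beta$ and vanishes at $0$. It diverges as $\beta\to\infty$, because the Gibbs law escapes to infinity.

Given (2), draw $Z^\star\sim P_\beta(\cdot\mid Y)$, write $\ell'=\partial_z\ell$, and set
$$L^\star=\mathbb E\,\ell(Y,Z^\star),\qquad\chi=\frac{\mathbb E\big[\ell'(Y,Z^\star)^2\big]}{\mathbb E\big[\mathbb E[\ell'(Y,Z^\star)\mid Y]^2\big]}.$$

**Theorem 2.5 (Lossless rewiring).** *Suppose that Assumption 2.1 and (2) hold, and that $\ell(y,\cdot)$ is $C^2$ with first and second derivatives bounded uniformly in $y$. Then $\chi\in(1,\infty]$, and the minimum of $L$ over all $k$-sparse unit vectors converges to $L^\star$ in probability. For every $\gamma\in[0,1)$ and $R\ge0$,*
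$$F(\tau,\gamma,R)=L^\star\quad\Longleftrightarrow\quad(1-\gamma)^R\chi\le1.$$
*Otherwise $F(\tau,\gamma,R)>L^\star$.*

The proof is in Appendix D. For $0<\gamma<1$ and $\chi<\infty$, the necessary and sufficient number of probes is
$$R^\star=\left\lceil\frac{\log\chi}{\log\frac1{1-\gamma}}\right\rceil.$$
Higher accuracy then needs more passes inside the active sets, but no further probes. If $q=O(k)$, then $\gamma=0$ and no finite number of probes suffices.

## 3 The mechanics of rewiring: Diagnosis

We first explain (1) informally.

**Selection creates drift.** The best $k$ of $N$ Gaussian columns have a component of about $\sqrt{2\Lambda}$ along a chosen direction. Their other components remain Gaussian. Adding a group of such columns therefore changes the predictions by a drift plus fresh noise. The drift is $\sqrt{\Delta_j}\,u_j$, where $\Delta_j$ is the group's share of $\tau$.

**Width pays for directions that were unknown at the probe.** A direction discovered during a phase can only be used to select among the active columns. The component along it is then at most about $\sqrt{2\gamma\Lambda}$. The rest of the drift must have been known at the probe. This gives the last constraint in (1).

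**Probes become outdated at a definite rate.** Without that constraint, the optimal drift is a martingale. Its energy grows by the factor $\chi$ during training. A probe remains sufficient until the energy has grown by the factor $1/(1-\gamma)$, which explains $R^\star$.

A general method need not add columns in groups. It may prune, regrow, refit all weights, or probe at dense points. The main technical step is to show that none of this produces anything beyond a plan.

**Proposition 3.1 (Every method follows a plan).** *Let $\theta$ be the unit-norm output of a first-order rewiring method. Let $\mathcal B_n$ be events with $\limsup\mathbb P(\mathcal B_n)>0$. Then there are a subsequence and outcomes in $\mathcal B_n$ along which the empirical law of $(y_\nu,(X\theta)_\nu)_{\nu\le n}$ converges weakly to the law of $(Y,Z)$ for a normalized plan.*

The proof is in Appendix B. Take $\mathcal B_n=\{L(\theta)\le F-\varepsilon\}$. Since $\ell$ is continuous and nonnegative, such outcomes would satisfy $\liminf L(\theta)\ge\mathbb E\ell(Y,Z)\ge F$, a contradiction. Hence $\mathbb P(\mathcal B_n)\to0$, which is the lower bound in Theorem 2.4.

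## 4 Method: Two-stage gradient selection

Fix a plan. Put $a_j=\|\bar u_j\|$ and $c_j=\|u_j-\bar u_j\|$, so that $a_j^2+c_j^2\le1$ and $c_j^2\le\gamma$. Define
$$k_j=1+\Big\lfloor\frac{(k-J)\Delta_j}{\tau}\Big\rfloor,\qquad p_j=k_j\Big\lfloor\min\big\{(N/k)^{c_j^2},\,q/k\big\}\Big\rfloor,\qquad N_j=k_j\Big\lfloor(N/k)^{a_j^2+c_j^2}\Big\rfloor.$$
These sum over $j$ to at most $k$, $q$ and $N$, respectively. Reserve disjoint blocks of $N_j$ columns.

The method simulates one copy of the plan per sample, with $Y=y_\nu$. Write $\mathbf u_j,\bar{\mathbf u}_j\in\mathbb R^n$ for the simulated values. Let $w_j=\bar{\mathbf u}_j/|\bar{\mathbf u}_j|$, or the first coordinate vector if $\bar{\mathbf u}_j=0$. Let $w_j'$ be the normalized component of $\mathbf u_j$ orthogonal to $w_j$. If that component vanishes, let $w_j'$ be any unit vector orthogonal to $w_j$.

**Probe.** For each step $j$ of the coming phase, activate the $p_j$ columns of block $j$ with the largest scores $\langle w_j,X_i\rangle$. In phase $0$, activate the first $p_j$ columns of the block.

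**Rewiring step $j$.** Among these $p_j$ columns, keep the $k_j$ with the largest scores $\langle w_j',X_i\rangle$. Let $v_j$ be their indicator vector divided by $\sqrt{k_j}$. Let $\Pi_j$ project onto $\operatorname{span}(w_j,w_j')$, draw a fresh $\xi_j\sim\mathcal N(0,I_n)$, and set
$$\mathbf g_j=\Pi_j^\perp Xv_j+\Pi_j\xi_j.$$
Use the entries of $\mathbf g_j$ as the simulated values of $G_j$.

**Output.** Return $\theta=\sum_j\sigma_jv_j$.

**Proposition 4.1 (Every plan can be realized).** *For any plan, this is a first-order rewiring method with $|\theta|^2=\sum_j\sigma_j^2$, and $L(\theta)\to\mathbb E\ell(Y,Z)$ in probability.*

Appendix C gives the proof and the details of the simulation. This completes Theorem 2.4. The method has the same schedule as ARC, but it selects the surviving weights gradually instead of pruning by magnitude. No forward pass involves more than $k$ weights.

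## 5 End-to-end loss and budget tradeoffs

In this section $\ell(y,z)=(y-z)^2$, $\mathbb EY^2=1$, and the norm of $\theta$ is unconstrained. Up to scale, $L$ is then also the population loss $\|W_2W_1-M\|_F^2$ studied in [1], with a frozen random layer $W_1=X^\top$, a sparse readout $W_2=\theta^\top$ and target $M=y^\top$.

**The first-order frontier.** Let $S_\gamma$ solve $S'=\Phi(S)$ with $S(0)=0$, where
$$\Phi(S)=\max_{\substack{a^2+c^2\le1\\c^2\le\gamma}}(a+c\sqrt S)^2=\begin{cases}1+S,&(1-\gamma)S\le\gamma,\\[2pt]\big(\sqrt{1-\gamma}+\sqrt{\gamma S}\big)^2,&\text{otherwise.}\end{cases}$$

**Theorem 5.1 (Square loss).** *Under Assumption 2.1, first-order rewiring methods with $R\ge1$ probes have optimal square loss*
$$\big(1+S_\gamma(\tau/R)\big)^{-R}.$$
*This equals $e^{-\tau}$ if $\gamma\ge1-e^{-\tau/R}$, and is larger otherwise. For $\gamma=0$ it equals $(1+\tau/R)^{-R}$. For $R=0$ the optimal loss is $e^{-\gamma\tau}$.*

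**Rewiring phases of unlimited length.** An *exhaustive* method reads every column of each active set and may do any computation with them. Each of its probes is a bounded batch of dense backward passes. It outputs any $k$-sparse vector supported on columns it has read. Let
$$I(\delta)=\delta-1-\log\delta.$$

**Theorem 5.2 (Exhaustive rewiring).** *Let Assumption 2.1 hold, let $R\ge1$, and put $h=\tau/R$. Let $\delta\in(0,1]$ solve $I(\delta)=\min\{\gamma h,I(e^{-h})\}$. Exhaustive methods with $R$ probes have optimal square loss*
$$\Big(\frac{\delta}{1+h+\log\delta}\Big)^R.$$
*This equals $e^{-\tau}$ if $\gamma\ge1-(1-e^{-h})/h$, and is larger otherwise.*

The proofs are in Appendices E and F. Taking $q=N$ recovers the rate–distortion value $e^{-\tau}$ as the loss of the best mask. With $h=\tau/R$, there are three regimes.

| Width exponent | Which class matches the best mask |
|---|---|
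| $\gamma\ge1-e^{-h}$ | both classes |
| $1-\frac{1-e^{-h}}h\le\gamma<1-e^{-h}$ | exhaustive methods only |
| $\gamma<1-\frac{1-e^{-h}}h$ | neither class |

**Comparison of schedules.** Suppose that the best mask has loss $0.01$, so $\tau=\log100$.

- At width $q=\sqrt{kN}$, first-order methods need exactly seven probes to match it. Exhaustive methods need exactly three.
- With seven probes and $q=O(k)$, the optimal loss is about $0.029$. This bounds RigL with seven mask updates, and AC/DC with seven dense steps in total.
- Random growth [4] in a bounded number of phases is the case $R=0$, since the random sets can be drawn in advance. At width $\sqrt{kN}$, its optimal first-order loss is $0.1$.

## 6 Conclusion

For wide Gaussian features, sparse rewiring can be exactly lossless in the limit. Under the assumptions of Theorem 2.5, one inequality, $(1-\gamma)^R\chi\le1$, decides when this happens. Within the first-order class, dense forward passes do not improve the frontier, and neither does restoring stale weights before a probe.

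The results have several limits. They concern the training loss of a linear readout with independent labels, and they are asymptotic in $\log(N/k)$. We do not prove that magnitude pruning attains the frontier. Finally, $R$ counts rounds of access to the masked weights. It measures dense FLOPs for schedules whose probes are full passes, but our bounds are not FLOP lower bounds for methods that make many partial probes.

## Appendix A: Gaussian estimates

For $s\le k\le N'$ we have $\log\binom{N'}s\le s\log(N'/k)+k$. Hence, for fixed $\varepsilon$, taking an $\varepsilon$-net on each support gives a net of the $k$-sparse unit vectors in $\mathbb R^N$ of size $e^{\tau n/2+o(n)}$.

**Lemma A.1 (Sparse norms).** *Let $M$ be a standard Gaussian $p\times N'$ matrix, with $p$ bounded and $k\le N'\le2N$. Whp, every set $S$ of at most $k$ columns satisfies*
$$\|M_S\|^2\le2|S|\log(N'/k)+o(n).$$
*Moreover, there are constants $c,C>0$ such that whp $c\sqrt n\le|Xv|\le C\sqrt n$ for all $k$-sparse unit vectors $v$.*

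*Proof.* We have $\mathbb P(\|M_S\|>\sqrt p+\sqrt{|S|}+t)\le e^{-t^2/2}$. Take $t^2=2|S|\log(N'/k)+4k$. The union bound over $S$ is at most $ke^{-k}$. The first claim follows from $t=O(\sqrt n)$ and $k=o(n)$. The same argument with $p=n$ gives $C$.

Choose $c<1/2$ with $I(4c^2)>\tau$. For a fixed unit vector, $\mathbb P(|Xv|\le2c\sqrt n)\le e^{-nI(4c^2)/2}$. A union bound over a $(c/C)$-net gives the lower bound. ∎

**Lemma A.2 (Top scores).** *Let $\xi$ be chosen uniformly from the $p$ largest of $P$ independent standard Gaussians. If $\log(P/p)=\rho\Lambda+o(\Lambda)$ with $\rho\ge0$, then $\mathbb E|\xi-\sqrt{2\rho\Lambda}|=o(\sqrt\Lambda)$.*

*Proof.* For $t\ge0$ we have $\mathbb P(\xi>t)\le(P/p)e^{-t^2/2}$, which controls the upper tail. Since $\xi$ stochastically dominates a standard Gaussian, $\mathbb E\xi_-=O(1)$. This settles $\rho=0$. If $\rho>0$, the number of scores above $(1-\varepsilon)\sqrt{2\rho\Lambda}$ is binomial, and its mean divided by $p$ tends to infinity. By Chebyshev's inequality it exceeds $p$ whp. ∎

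## Appendix B: Every method follows a plan

We prove Proposition 3.1. All estimates hold whp, uniformly over the possible outputs.

**Step 1: Rounds and conditioning.** Arrange the run into a fixed number $J$ of rounds. Each round has one batch of forward passes and reads, followed by one batch of backward passes. By inserting idle rounds, place the probes at fixed rounds $0<d_1<\dots<d_R<J$ and the final read at round $J$. Put $d_0=0$ and $d_{R+1}=J$.

Let $U_j\subseteq\mathbb R^N$ be spanned by the forward vectors and the read coordinates up to round $j$. Let $W_j\subseteq\mathbb R^n$ be increasing subspaces containing the backward vectors up to round $j$, padded by a fixed rule to dimension $Tj$. Put $U_0=W_0=\{0\}$. Let $O_j\in\mathbb R^{n\times T}$ be an orthonormal basis of $W_j\cap W_{j-1}^\perp$.

Let $\mathcal F_j$ be generated by $y$, the internal randomness, and $XP_{U_l},P_{W_l}X$ for $l\le j$. It contains everything the method has seen after round $j$, so it determines $U_{j+1}$.

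Orthogonal components of a Gaussian matrix are independent. Induction over the observations therefore shows that, given $\mathcal F_j$,
$$P_{W_j}^\perp XP_{U_j}^\perp\ \overset d=\ P_{W_j}^\perp\widetilde XP_{U_j}^\perp,\tag{3}$$
where $\widetilde X$ is an independent standard Gaussian matrix. The same holds with $(W_{j-1},U_j)$ after the forward half of round $j$.

Since $\dim U_J=O(k)$, (3) gives $\|P_{W_{l-1}}^\perp X(P_{U_l}-P_{U_{l-1}})\|\le2\sqrt n$. The spaces $W_l$ increase, so summing over $l\le j$ gives
$$\|P_{W_{j-1}}^\perp XP_{U_j}\|=O(\sqrt n).\tag{4}$$

Take independent standard Gaussian $T\times N$ matrices $M_l'$ and define
$$M_l=O_l^\top XP_{U_l}^\perp+M_l'P_{U_l}.$$
By (3), $M_l$ is standard Gaussian and independent of $(\mathcal F_{l-1},M_1,\dots,M_{l-1})$. By (4), for all $v$,
$$|O_l^\top Xv-M_lv|=O(\sqrt n)\,|P_{U_l}v|.\tag{5}$$

**Step 2: Assigning a round to each weight.** Put $\eta=\Lambda^{-1/4}$ and $H_0=\emptyset$. Let $H_j$ consist of $H_{j-1}$, the smallest index outside $H_{j-1}$, and all indices $i$ with $|P_{U_j}e_i|^2\ge\eta^2/k$. Then $H_j$ is determined by $U_1,\dots,U_j$, and $H_J$ contains the final mask.

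The space $U_j$ is the orthogonal sum of at most $Tk$ coordinate axes and a space of dimension at most $T$. Hence
$$|H_j|\le Tk+Tk/\eta^2+J=o(n).$$

Write $\theta=\sum_j\sigma_jv_j$, where $\sigma_j\ge0$ and $v_j$ is a unit vector supported on $H_j\setminus H_{j-1}$. If $\sigma_j=0$, take $v_j$ to be a coordinate vector. The support sizes $k_j$ satisfy $k_j\le k$ and $\sum_jk_j\le k+J$. By the definition of $H_{j-1}$,
$$|P_{U_{j-1}}v_j|\le\|v_j\|_1\,\eta/\sqrt k\le\eta.\tag{6}$$

For $d_m<j\le d_{m+1}$, write $d=d_m$ and define
$$b_j=P_{W_{j-1}}Xv_j,\qquad\bar b_j=P_{W_d}Xv_j,\qquad g_j=Xv_j-b_j.$$

**Step 3: Bounds on the drift.** We claim that
$$|b_j|^2\le2k_j\Lambda+o(n),\qquad|b_j-\bar b_j|^2\le2\gamma k_j\Lambda+o(n).\tag{7}$$
By (5) and (6), $O_l^\top Xv_j=M_lv_j+o(\sqrt n)$ for $l<j$. Lemma A.1, applied to the stacked matrix $(M_l)_{l<j}$, gives the first bound.

For the second bound, let $M=(M_l)_{d<l<j}$, so that $|b_j-\bar b_j|=|Mv_j|+o(\sqrt n)$. Let $A$ be the active set of phase $m$. It is $\mathcal F_d$-measurable, hence independent of $M$. Lemma A.1 gives
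$$|MP_Av_j|^2\le2\gamma k_j\Lambda+o(n).$$
It remains to show that $|Mv'|=o(\sqrt n)$ for $v'=P_{A^c}v_j$.

Let $\bar U=U_d+\mathbb R^A=\mathbb R^A\oplus E$, where $E=P_{A^c}U_d$. The vector $P_{\bar U}v'$ lies in $E$. This space is $\mathcal F_d$-measurable and has dimension $O(k)$, so $\|MP_E\|=o(\sqrt n)$.

The vector $P_{\bar U}^\perp v'$ lies in $E'=P_{\bar U}^\perp\mathbb R^{H_j}$, which has dimension $o(n)$. Rounds $d+1,\dots,j-1$ involve only columns in $A$. Hence $\mathcal F_d$ and $XP_{\bar U}$ determine $E'$ and all $O_l$ with $d<l<j$. Given this information, $P_{W_d}^\perp XP_{\bar U}^\perp$ is still a projected standard Gaussian matrix. For $d<l<j$ we have $U_l\subseteq\bar U$, so $M_lP_{E'}=O_l^\top XP_{E'}$. Therefore $\|MP_{E'}\|=o(\sqrt n)$, which proves (7).

**Step 4: The remainder is fresh noise.** Let $\Gamma^{(j)}$ be the matrix with columns
$$y,\quad\sqrt nO_1,\dots,\sqrt nO_{j-1},\quad g_1,\dots,g_{j-1},$$
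and denote its rows by $\Gamma^{(j)}_\nu$. We claim that, for bounded Lipschitz $\psi$ and $G\sim\mathcal N(0,1)$,
$$\frac1n\sum_\nu\Big[\psi\big(\Gamma^{(j)}_\nu,g_{j,\nu}\big)-\mathbb E_G\,\psi\big(\Gamma^{(j)}_\nu,G\big)\Big]\to0\quad\text{in probability}.\tag{8}$$

Condition on $\mathcal F_{j-1}$, and write $U=U_{j-1}$ and $W=W_{j-1}$. By (3), we may write
$$X=P_WX+P_W^\perp XP_U+P_W^\perp\widetilde XP_U^\perp.$$
The spaces $\mathcal K=W+XU$ and $\mathcal V=U+\mathbb R^{H_j}$ are now fixed and have dimension $o(n)$. Thus $\|\widetilde XP_{\mathcal V}\|\le2\sqrt n$ and $\|P_W\widetilde XP_{\mathcal V}\|=o(\sqrt n)$. Together with (4) and (6), this gives
$$g_j=\widetilde Xv_j+o(\sqrt n).$$

For $l<j$, write $P_U^\perp v_l=f_l+\epsilon_lv_j$ with $f_l\perp v_j$. Since $v_l\perp v_j$, (6) gives $|\epsilon_l|=|\langle P_Uv_j,v_l\rangle|\le\eta$. Consequently
$$g_l=\kappa_l+\widetilde Xf_l+o(\sqrt n),\qquad\text{where }\kappa_l=g_l-\widetilde XP_U^\perp v_l\in\mathcal K.$$
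Here $f_l\in\mathcal V$ and $|f_l|\le1$. Lemma A.1 gives $|\kappa_l|=O(\sqrt n)$.

Now consider any *fixed* tuple $(v,(f_l,\kappa_l/\sqrt n)_{l<j})$ with these properties, where $v\in\mathcal V$ is a unit vector orthogonal to every $f_l$. Then $\widetilde Xv$ is standard Gaussian and independent of the vectors $\widetilde Xf_l$. By Hoeffding's inequality, the corresponding average in (8) exceeds $\varepsilon$ in absolute value with probability at most $2e^{-c_\psi\varepsilon^2n}$.

The admissible tuples form a bounded set in dimension $o(n)$. This set contains an $\varepsilon$-net of size $e^{o(n)}$. When $\|\widetilde XP_{\mathcal V}\|\le2\sqrt n$, the average is $O(1)$-Lipschitz in the tuple. A union bound proves (8).

**Step 5: Passing to the limit.** Fix a countable family of test functions $\psi$ that determines probability measures. A diagonal argument gives a subsequence and outcomes in $\mathcal B_n$ along which all the estimates above hold and the empirical law of $y$ converges to that of $Y$.

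The columns of $\Gamma^{(J+1)}$ have norm $O(\sqrt n)$, so the empirical laws of its rows are tight. Along a further subsequence they converge to the law of a vector $(Y,\Omega_1,\dots,\Omega_J,G_1,\dots,G_J)$. We may also assume that each $\sigma_j$ converges, that $2k_j\Lambda/n\to\Delta_j$, and that $O_l^\top Xv_j/\sqrt n\to c_{jl}\in\mathbb R^T$.

Let $\mathcal G_j=\sigma(Y,\Omega_l,G_l:l\le j)$. By (8), $G_j$ is standard Gaussian and independent of $\mathcal G_{j-1}$. For $d_m<j\le d_{m+1}$, put
$$B_j=\sum_{l<j}\langle c_{jl},\Omega_l\rangle,\qquad\bar B_j=\sum_{l\le d_m}\langle c_{jl},\Omega_l\rangle.$$
Second moments are lower semicontinuous under weak convergence. So (7) gives $\mathbb EB_j^2\le\Delta_j$ and $\mathbb E(B_j-\bar B_j)^2\le\gamma\Delta_j$.

Set $u_j=B_j/\sqrt{\Delta_j}$, or $u_j=0$ if $\Delta_j=0$. The variable $\bar B_j$ is $\mathcal G_{d_m}$-measurable and vanishes in phase $0$. Conditional expectation minimizes squared error, so (1) holds. Finally, $X\theta=\sum_j\sigma_j(b_j+g_j)$, so the empirical law of $(y,X\theta)$ converges to that of $(Y,Z)$. ∎

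## Appendix C: Every plan can be realized

We prove Proposition 4.1. Let $\mathcal S_j$ list $Y$, the $G_l$ with $l\le j$, the $u_l$ with $l\le j+1$, and the $\bar u_l$ whose probe time is at most $j$. It is $\mathcal G_j$-measurable.

For each sample, the method draws $\mathcal S_0$ from its conditional law given $Y=y_\nu$. After step $j$, it draws $\mathcal S_j$ from its conditional law given $\mathcal S_{j-1}$ and $G_j=\mathbf g_{j,\nu}$. Thus $w_j$ is available at the relevant probe, and $w_j'$ is available at step $j$. The method makes at most $3J$ passes.

We show by induction that the $n$ simulated copies of $\mathcal S_j$ are i.i.d. with the correct law. The copies of $\mathcal S_{j-1}$ depend only on $y$, the internal randomness, and blocks $1,\dots,j-1$. Condition on them. In block $j$, the two families of scores and the components $\Pi_j^\perp X_i$ are then independent Gaussians. The selection uses only the scores. Hence $\mathbf g_j$ is exactly $\mathcal N(0,I_n)$ and independent of the copies of $\mathcal S_{j-1}$. This completes the induction.

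The law of large numbers gives
$$\mathbf u_j=\sqrt n\,(a_jw_j+c_jw_j')+o_P(\sqrt n).$$
We have $\log(N_j/p_j)=a_j^2\Lambda+o(\Lambda)$ and $\log(p_j/k_j)=c_j^2\Lambda+o(\Lambda)$. The second selection is a uniform subset of the activated columns, independent of their first scores. By Lemma A.2, the two mean scores of the kept columns are $a_j\sqrt{2\Lambda}$ and $c_j\sqrt{2\Lambda}$, up to $o_P(\sqrt\Lambda)$. This also holds in phase $0$, where $a_j=0$ and the first scores are not selected.

Since $2k_j\Lambda/n\to\Delta_j$, we obtain
$$Xv_j=\sqrt{\Delta_j}\,\mathbf u_j+\mathbf g_j+o_P(\sqrt n).$$
So the empirical law of $(y,X\theta)$ converges in probability to that of $(Y,Z)$ in the quadratic Wasserstein distance. Since $\ell$ is continuous with at most quadratic growth, $L(\theta)\to\mathbb E\ell(Y,Z)$. The $v_j$ are orthonormal, which gives the norm of $\theta$. ∎

## Appendix D: The threshold for lossless rewiring

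We prove Theorem 2.5. Let $\zeta(y)=\mathbb E_Ge^{-\beta\ell(y,G)}$. Then (2) reads
$$\beta L^\star=-\mathbb E\log\zeta(Y)-\tau/2.\tag{9}$$
If $\ell'(Y,Z^\star)$ were determined by $Y$, then $\ell(Y,\cdot)$ would be affine. Being nonnegative, it would be constant, which contradicts $\tau>0$. Hence $\chi\in(1,\infty]$.

**Step 1: The Föllmer drift.** Define
$$V(s,z)=\log\mathbb E_G\exp\big(-\beta\ell(Y,z+\sqrt{1-s}\,G)\big).$$
Its derivative $V_z$ is bounded and continuous on $[0,1]\times\mathbb R$, and uniformly Lipschitz in $z$. For $s<1$,
$$V_s+\tfrac12V_{zz}+\tfrac12V_z^2=0.\tag{10}$$

Let $B$ be a Brownian motion in a filtration for which $Y$ is known at time $0$. Solve
$$dZ_s^\star=u_s^\star\,ds+dB_s,\qquad u_s^\star=V_z(s,Z_s^\star),\qquad Z_0^\star=0.$$
This is a Doob transform, and $Z_1^\star$ has conditional law $P_\beta(\cdot\mid Y)$ [15, 16]. Differentiating (10) in $z$ and applying Itô's formula shows that $u^\star$ is a bounded continuous martingale. It satisfies $u_1^\star=-\beta\ell'(Y,Z_1^\star)$ and $u_0^\star=\mathbb E[u_1^\star\mid Y]$. Hence $\mathcal E(s)=\mathbb E(u_s^\star)^2$ is continuous and nondecreasing, and $\chi=\mathcal E(1)/\mathcal E(0)$.

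Let $b$ be any adapted square-integrable drift, and put $Z_s=B_s+\int_0^sb_t\,dt$. By (10),
$$dV(s,Z_s)=\big(V_zb_s-\tfrac12V_z^2\big)\,ds+V_z\,dB_s.$$
Taking expectations and using (9) gives
$$2\beta\big(\mathbb E\ell(Y,Z_1)-L^\star\big)=\tau-\mathbb E\int_0^1b_s^2\,ds+\mathbb E\int_0^1\big(b_s-V_z(s,Z_s)\big)^2ds.\tag{11}$$
The choice $b=u^\star$ shows that $\int_0^1\mathcal E=\tau$.

**Step 2: Sufficiency.** Suppose $(1-\gamma)^R\chi\le1$ with $\gamma<1$. Then $R\ge1$ and $\chi<\infty$. Choose $0=s_1<\dots<s_{R+1}=1$ with $\mathcal E(s_{m+1})=\chi^{1/R}\mathcal E(s_m)$.

Take a grid $0=t_0<\dots<t_J=1$ containing these points. Let $\mathcal G_j$ be the filtration at time $t_j$, and probe at $s_1,\dots,s_R$. Set
$$\sigma_j^2=t_j-t_{j-1},\qquad\Delta_j=\sigma_j^2\,\mathcal E(t_{j-1}),\qquad u_j=\frac{u^\star_{t_{j-1}}}{\sqrt{\mathcal E(t_{j-1})}},\qquad G_j=\frac{B_{t_j}-B_{t_{j-1}}}{\sigma_j}.$$
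Since $\mathcal E$ is nondecreasing, $\sum_j\Delta_j\le\tau$. In phase $m$, the martingale property gives
$$\mathbb E(u_j-\bar u_j)^2=1-\frac{\mathcal E(s_m)}{\mathcal E(t_{j-1})}\le1-\chi^{-1/R}\le\gamma.$$
So this is a normalized plan. Its output converges to $Z_1^\star$ in $L^2$ as the mesh tends to zero. Hence $F\le L^\star$.

For $\gamma=1$ the same plan is admissible with any probe times, if we put $u_j=0$ whenever $\mathcal E(t_{j-1})=0$.

**Step 3: Necessity.** Take any normalized plan and put $t_j=\sum_{l\le j}\sigma_l^2$. Use independent Brownian bridges to interpolate the increments $\sigma_jG_j$ to a Brownian motion $B$. For $s\in[t_{j-1},t_j)$, use the $\sigma$-field $\mathcal G_{j-1}\vee\sigma(B_t:t\le s)$ and define
$$b_s=\frac{\sqrt{\Delta_j}}{\sigma_j}u_j,\qquad\bar b_s=\frac{\sqrt{\Delta_j}}{\sigma_j}\bar u_j,\qquad\Delta(s)=\frac{\Delta_j}{\sigma_j^2}.$$
Then $B$ is a Brownian motion in this filtration, and $Z_1$ is the output of the plan. By (1),
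$$\int_0^1\Delta\le\tau,\qquad\mathbb Eb_s^2\le\Delta(s),\qquad\mathbb E(b_s-\bar b_s)^2\le\gamma\Delta(s).$$
In particular, (11) gives $F\ge L^\star$.

Suppose that the plan has loss at most $L^\star+\varepsilon$, with $\varepsilon\le1$. By (11), both $\int_0^1(\Delta(s)-\mathbb Eb_s^2)\,ds$ and $\mathbb E\int_0^1(b_s-V_z(s,Z_s))^2ds$ are at most $2\beta\varepsilon$. Drive $Z^\star$ by the same $B$. Gronwall's inequality gives
$$\sup_s|Z_s-Z_s^\star|\le C\int_0^1|b_s-V_z(s,Z_s)|\,ds.$$
It follows that $\mathbb E\int_0^1(b_s-u_s^\star)^2ds=O(\varepsilon)$, and hence $\int_0^1|\Delta-\mathcal E|=O(\sqrt\varepsilon)$.

Let $K$ be an interval inside a phase that starts with a probe at time $p$. For $s\in K$, the variable $\bar b_s$ is known at time $p$. Since $u^\star$ is a martingale, $\mathbb E(u_s^\star-\bar b_s)^2\ge\mathcal E(s)-\mathcal E(p)$. The triangle inequality gives
$$\Big(\int_K\big(\mathcal E(s)-\mathcal E(p)\big)\,ds\Big)^{1/2}\le\Big(\gamma\int_K\Delta\Big)^{1/2}+O(\sqrt\varepsilon).\tag{12}$$
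In phase $0$, the same holds with $0$ in place of $\mathcal E(p)$.

Now assume $F=L^\star$ and $\gamma<1$. Let $\varepsilon\to0$ along plans whose probe times $t_{d_m}$ converge to $s_1\le\dots\le s_R$, and put $s_{R+1}=1$. Apply (12) to compact subintervals of $(s_m,s_{m+1})$. By continuity of $\mathcal E$,
$$(1-\gamma)\,\mathcal E(s_{m+1})\le\mathcal E(s_m).$$
This also holds trivially if $s_m=s_{m+1}$. On $(0,s_1)$ we get $(1-\gamma)\mathcal E=0$, so $\mathcal E(s_1)=\mathcal E(0)$. Chaining these bounds gives $(1-\gamma)^R\mathcal E(1)\le\mathcal E(0)$, as required.

**Step 4: The best mask.** For a fixed unit vector, $\mathbb E[e^{-\beta nL(\theta)}\mid y]=\prod_\nu\zeta(y_\nu)$. Sum this over the net of Appendix A and apply Markov's inequality. By (9), $L\ge L^\star-o_P(1)$ on the net. By Lemma A.1, $L$ is $O(1)$-Lipschitz on each support, so the bound extends to all $k$-sparse unit vectors. Step 2 with $q=N$, together with Proposition 4.1, gives the matching upper bound. ∎

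## Appendix E: The square-loss frontier

We prove Theorem 5.1.

**Step 1: Reduction to plans.** Apply Proposition 3.1 to $\theta/|\theta|$, or to any unit vector on the final mask if $\theta=0$. A normalized plan has $\mathbb EZ^2>0$, because its last nonzero noise term is independent of the rest. Hence $|\theta|$ is bounded along the selected outcomes whenever $L(\theta)$ and $|y|^2/n$ are. Pass to a limit of $|\theta|$ and rescale the $\sigma_j$. Together with Proposition 4.1, this shows that the optimal loss is the infimum of $\|Y-Z\|^2$ over all plans, normalized or not.

**Step 2: One phase.** Consider a phase that starts at probe time $d$ with residual $r$, which is $\mathcal G_d$-measurable. Let $z$ be the sum of the increments of the phase so far. Put
$$\bar z=\mathbb E[z\mid\mathcal G_d],\qquad p=\|\bar z\|,\qquad o=\|z-\bar z\|.$$
We claim that $p^2\le S_\gamma(h)\,o^2$, where $h$ is the budget spent in the phase so far. This holds initially.

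Consider a step $(\sigma,\Delta,u)$, and write $S=S_\gamma(h)$, $a=\|\bar u\|$ and $c=\|u-\bar u\|$. Let
$$\tilde o=\|z-\bar z+\sigma\sqrt\Delta\,(u-\bar u)\|\ge o-\sigma\sqrt\Delta\,c.$$
The new values satisfy $o_+^2=\tilde o^2+\sigma^2$. By Cauchy–Schwarz,
$$p_+\le\sqrt S\,o+\sigma\sqrt\Delta\,a\le\sqrt S\,\tilde o+\sigma\sqrt\Delta\,(a+c\sqrt S)\le o_+\sqrt{S+\Delta\Phi(S)}.\tag{13}$$
Since $\Phi$ is nondecreasing, $S+\Delta\Phi(S)\le S_\gamma(h+\Delta)$. This proves the claim.

At the end of the phase, $\|r-z\|^2=\|r-\bar z\|^2+o^2$. Another application of Cauchy–Schwarz gives
$$\|r\|\le\|r-\bar z\|+\sqrt{S_\gamma(h)}\,o\le\sqrt{1+S_\gamma(h)}\,\|r-z\|.$$
In phase $0$ we have $\|u\|^2\le\gamma$. The same inequality shows that one step there divides the squared residual by at most $1+\gamma\Delta\le e^{\gamma\Delta}$.

**Step 3: Equal phases are optimal.** Let $g(h)=\log(1+S_\gamma(h))$. Write $S_\gamma(h)=\tan^2\phi$ and $\gamma=\sin^2\phi_\gamma$, with angles in $[0,\pi/2]$. Then
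$$g'(h)=\cos^2\big((\phi-\phi_\gamma)_+\big).$$
This is nonincreasing in $h$ and at least $\gamma$. If the phases spend budgets $h_0,\dots,h_R$ and $R\ge1$, then
$$-\log\|Y-Z\|^2\le\gamma h_0+\sum_{m\ge1}g(h_m)\le\gamma h_0+R\,g\Big(\frac{\tau-h_0}R\Big)\le R\,g(\tau/R).$$
For $R=0$ the bound is $\gamma\tau$.

**Step 4: The bound is attained.** For $R\ge1$, leave phase $0$ empty and split the budget $\tau/R$ of each other phase into equal steps $\Delta$. In the first step take $u=r/\|r\|$ and $\sigma=1$, so that $p^2/o^2=\Delta=\Delta\Phi(0)$.

In each later step, put $S=p^2/o^2$ and let $a,c\ge0$ attain $\Phi(S)$. Take
$$u=a\,\frac r{\|r\|}-c\,\frac{z-\bar z}o,$$
and choose $\sigma>0$ with $\sigma\sqrt S=(o-\sigma\sqrt\Delta\,c)\sqrt{\Delta\Phi(S)}$. Every inequality in (13) is then an equality. So $p^2/o^2$ follows the Euler scheme for $S'=\Phi(S)$, and its final value tends to $S_\gamma(\tau/R)$ as $\Delta\to0$.

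Finally, multiply all $\sigma$ in the phase by $\|r\|p/(p^2+o^2)$. Since $\bar z$ is a positive multiple of $r$, the squared residual becomes $\|r\|^2/(1+p^2/o^2)$.

For $R=0$, use $u=\sqrt\gamma\,r/\|r\|$ with the current residual $r$ and the best $\sigma$. Each step divides the squared residual by exactly $1+\gamma\Delta$.

The remaining statements follow from two facts. First, $S_0(h)=h$. Second, $g(h)\le h$, with equality exactly when $1-e^{-h}\le\gamma$. ∎

## Appendix F: The frontier for exhaustive rewiring

We prove Theorem 5.2. Put $a=h-I(\delta)$ and $t=h+\log\delta\ge0$. Then $\delta+a=1+t$, and the claimed loss is $(1+a/\delta)^{-R}$. Moreover,
$$1+a/\delta=e^h(1+t)e^{-t}\le e^h,$$
with equality exactly when $\delta=e^{-h}$. This gives the stated threshold.

### F.1 Lower bound

We may assume $\gamma>0$, so that $\delta<1$. The case $\gamma=0$ follows by enlarging $q$ and letting $\gamma\downarrow0$.

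Write $\theta=\sum_{m=0}^R\sigma_mv_m$, where $v_m$ is a unit vector on a set $S_m$ of columns first read in phase $m$, and $\sum_m|S_m|\le k$. By Lemma A.1, $L(\theta)\le2$ implies $|\theta|=O(1)$ whp. So we may replace each $v_m$ by a point of a fixed $\varepsilon$-net of the unit sphere in $\mathbb R^{|S_m|}$. This changes $\sqrt L$ by $O(\varepsilon)$.

Let $\Pi_m$ project onto the span of $y$, $Xv_0,\dots,Xv_{m-1}$ and the vectors used in the first $m$ probes. Pad this span to a fixed dimension $p$. Define
$$a_m=\frac{|\Pi_mXv_m|^2}n,\qquad\delta_m=\frac{|\Pi_m^\perp Xv_m|^2}n.$$
If $S_m$ is empty, omit $v_m$ and set $(a_m,\delta_m)=(0,1)$. The residual $y-\sum_{l<m}\sigma_lXv_l$ lies in the range of $\Pi_m$. Therefore, whatever the $\sigma_m$ are,
$$L(\theta)\ge\frac{|y|^2}n\prod_{m=0}^R\Big(1+\frac{a_m}{\delta_m}\Big)^{-1}.\tag{14}$$

**Two entropy bounds.** We claim that, uniformly over the net,
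$$\sum_{m=0}^R\big(a_m+I(\delta_m)\big)\le\tau+o_P(1),\qquad a_0+\sum_{m=0}^RI(\delta_m)\le\gamma\tau+o_P(1).\tag{15}$$

For the first bound, fix disjoint sets $S_m$ and net vectors $v_m$. There are at most $e^{\tau n/2+o(n)}$ choices. Reveal the coordinates of $Xv_m$ in an adaptively chosen orthonormal basis. Begin with the probe directions, as they are queried. When $S_m$ is read, continue with the rest of the range of $\Pi_m$, and then with its complement.

Unread columns remain standard Gaussian orthogonally to the earlier probe directions. So each revealed coordinate is standard Gaussian and independent of those before it. If some column of $S_m$ is not first read in phase $m$, continue from that point with dummy Gaussians. On the event that each $S_m$ is first read in phase $m$, the variables $na_m$ and $n\delta_m$ therefore agree with independent $\chi^2_p$ and $\chi^2_{n-p}$ variables.

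For such variables and fixed $0<\rho<1$, the $\chi^2$ densities give
$$\mathbb Ee^{\rho na_m/2}=O(1),\qquad\mathbb Ee^{\rho nI(\delta_m)/2}=e^{o(n)}.$$
Markov's inequality and a union bound, with $\rho$ close to $1$, prove the first bound in (15).

For the second bound, describe $S_m$ by its positions in the ordered list of columns first read in phase $m$. Including the net vectors, there are at most $e^{\gamma\tau n/2+o(n)}$ descriptions. For a fixed description, $v_m$ is determined before its columns are read. Hence $na_0$ and the $n\delta_m$ are again independent $\chi^2$ variables, with dummy values used if a listed position does not exist. The same union bound applies.

**A tangent inequality.** Put
$$\lambda=\frac1{\delta+a}\le1,\qquad\mu=\frac{1-\lambda\delta}{1-\delta}\ge1.$$
Up to affine terms, the function $(x,w)\mapsto\log(1+x/w)-\lambda x-\mu I(w)$ equals $\log(x+w)+(\mu-1)\log w$. It is therefore concave, and it is stationary at $(a,\delta)$. We have $a+I(\delta)=h$, and either $\lambda=\mu=1$ or $I(\delta)=\gamma h$. Hence
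$$\log\Big(1+\frac{a_m}{\delta_m}\Big)\le\log\Big(1+\frac a\delta\Big)+\lambda\big(a_m+I(\delta_m)-h\big)+(\mu-\lambda)\big(I(\delta_m)-\gamma h\big).$$
Use this for $m=1,\dots,R$. For $m=0$, use
$$\log(1+a_0/\delta_0)\le a_0+I(\delta_0)\le\mu\big(a_0+I(\delta_0)\big).$$
Summing and applying (15) gives
$$\sum_{m=0}^R\log(1+a_m/\delta_m)\le R\log(1+a/\delta)+o_P(1).$$
Insert this into (14) and let $\varepsilon\to0$. This proves the lower bound.

### F.2 Upper bound

**Lemma F.1 (Balancing).** *Let $\delta\in(0,1]$. Take $k'=o(n)$ groups, each of $B$ independent $\mathcal N(0,I_n)$ vectors, with $2k'\log B/n\to I(\delta)$. Then one can choose one vector from each group so that their sum has squared norm at most $(\delta+o_P(1))k'n$.*

*Proof.* Let $Q$ be the centered Gaussian law of $(\xi_1,\dots,\xi_{k'})$ with covariance
$$\big(I_{k'}-(1-\delta)\mathbf1\mathbf1^\top/k'\big)\otimes I_n.$$
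For nonempty $K\subseteq[k']$, put $v=1-(1-\delta)|K|/k'$. The marginal of $Q$ on $K$ has density
$$f_K=v^{-n/2}\exp\Big(-\frac{1-v}{2v|K|}\Big|\sum_{i\in K}\xi_i\Big|^2\Big)$$
with respect to the standard Gaussian law. Put $f_\emptyset=1$.

Under $Q$, the variable $|\sum_{i\in K}\xi_i|^2/(v|K|)$ is $\chi^2_n$. There are only $2^{k'}=e^{o(n)}$ sets $K$. So with $Q$-probability tending to one, all $K$ satisfy
$$\log f_K\le\frac n2I(v)+o(n)\le\frac{n|K|}{2k'}I(\delta)+o(n)=|K|\log B+o(n).$$
The second inequality uses the convexity of $I$ and $I(1)=0$.

Define a planted law $\widetilde Q$ by choosing one position uniformly in each group and giving those vectors the law $Q$. Its density $\mathcal Z$ with respect to the original law is the average of $f_{[k']}$ over all $B^{k'}$ choices. At most $B^{k'-|K|}$ choices agree with the planted one exactly on $K$. Given the planted vectors, the mean of $\mathcal Z$ is therefore at most
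$$\sum_KB^{-|K|}f_K\le e^{o(n)}.$$
By Markov's inequality, $\mathcal Z\le e^{o(n)}$ with $\widetilde Q$-probability tending to one.

Let $D$ be the minimum norm of a chosen sum, divided by $\sqrt{k'n}$. Under $\widetilde Q$, whp $D\le\sqrt\delta+\varepsilon$. Under the original law, this event thus has probability at least $e^{-o(n)}$. Finally, $D$ is an $n^{-1/2}$-Lipschitz function of the Gaussian array. Gaussian concentration gives $D\le\sqrt\delta+2\varepsilon$ whp. ∎

Now put
$$k'=\lfloor k/R\rfloor,\qquad\gamma'=I(\delta)/h\le\gamma,\qquad B=\big\lfloor\min\{(N/k)^{\gamma'},\,q/k\}\big\rfloor.$$
Leave phase $0$ empty, and reserve a separate block of $k'\lfloor N/k\rfloor$ columns for each other phase.

In each phase, probe with the normalized current residual $w$, which is independent of the block. Read the $k'B$ columns of the block with the largest scores $\langle w,X_i\rangle$, and split them at random into $k'$ groups of size $B$. Choose one column per group so as to minimize the component of their sum orthogonal to $w$. Let $v$ be the normalized indicator vector of this choice.

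The components orthogonal to $w$ are Gaussian and independent of the scores. Lemma F.1, applied in dimension $n-1$, gives $|P_w^\perp Xv|^2\le(\delta+o_P(1))n$. Lemma A.2 gives
$$\langle w,Xv\rangle^2/n\to(1-\gamma')h=a.$$
Subtracting the best multiple of $Xv$ therefore multiplies the squared residual by at most $\delta/(\delta+a)+o_P(1)$. After $R$ phases, at most $k$ weights are used and the loss is at most $(1+a/\delta)^{-R}+o_P(1)$. ∎
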